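\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\pool}{\theta^{\mathrm{pool}}}
\allowdisplaybreaks

\title{Optimal-Rate Inference for Index-Based Treatment Allocation\\ at Every Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An index-based allocation policy treats the $k$ agents with the lowest index in a cohort of size $n$. Boehmer et al.\ gave asymptotic confidence intervals for the effect of such a policy when $k$ is a fixed fraction of $n$. For the same trial and the same estimand, we construct a new estimator and prove a Berry--Esseen bound $C(k^{-1/2}+\Lambda)$ for its studentized version, uniformly over budgets $k\le n$. Here $\Lambda$ measures how far the cumulative treatment effect is from linear near the cutoff. Indices may be tied, and the untreated reward needs no smoothness. For Lipschitz effects the bound has the classical order $k^{-1/2}$, which cannot be improved. The asymptotic variance is at most that of the earlier subgroup, base, and hybrid estimators, and is strictly smaller outside degenerate cases. Finally, for locally bounded effects, the condition $\Lambda\to0$ is necessary for the existence of any regular root-$k$ estimator, even one that sees both potential rewards of every agent.
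\end{abstract}

\section{Introduction}

A program with too few resources for everyone often ranks its participants by a score and serves the first $k$. Health outreach, screening, and inspections are all organized in this way. In a randomized control trial (RCT) of such a rule, each agent's treatment depends on the scores of the others, so the usual theory for independent samples does not apply directly.

Boehmer, Nair, Shah, Janson, Taneja, and Tambe \cite{BNS}, building on Imai and Li \cite{IL}, gave central limit theorems and variance estimates for this problem. These concern a fixed population and a fixed treatment fraction. They do not bound the coverage error of a trial of a given size, and they do not cover a budget that is a vanishing fraction of the cohort. We strengthen their main theorem in both respects, while shortening the intervals and weakening the assumptions.

Our contributions are organized as follows. \textbf{Section~\ref{sec:prev}} reviews the known results and their limits. \textbf{Section~\ref{sec:est}} defines the \emph{pooled estimator}. \textbf{Section~\ref{sec:be}} states our main result, a finite-sample normal approximation for its studentized error, and shows that the resulting rates are attained. \textbf{Section~\ref{sec:min}} shows that two moments suffice for asymptotic normality and that no regular estimator can do without our condition on the effect. It also computes the variance saved over each of the three estimators for which \cite{BNS} provides inference. All proofs are in the appendix. The results concern a single round of allocation, and we report no experiments.

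\section{Preliminaries}

We use the model of \cite{BNS}. An agent has covariates $\mathbf x$ and potential rewards $R(0),R(1)$, drawn from a distribution $P$. Given an index function $\Upsilon$, the policy $\pi$ treats the $k$ agents with the lowest $\Upsilon(\mathbf x)$ among $n$ independent agents. We write $\alpha=k/n$. The estimand, called $\tau^{\mathrm{new}}_{n,\alpha}(\pi)$ in \cite{BNS}, is
\[
\tau=\tau(P):=\frac1k\,\E\sum_{i\text{ selected by }\pi}\big(R_i(1)-R_i(0)\big).
\]

Ties are broken by an independent lottery number $\ell\sim\mathrm{Unif}[0,1]$ recorded for every agent. If $F$ is the distribution function of the index, then
\[
U:=(1-\ell)F(\Upsilon(\mathbf x)-)+\ell F(\Upsilon(\mathbf x))
\]
is uniform on $[0,1]$, and almost surely it orders the agents as the policy does. The analyst knows this order but not the values of $U$. Define
\begin{gather*}
\delta(u):=\E[R(1)-R(0)\mid U=u],\qquad G(u):=\int_0^u\delta,\qquad \mu(u):=\frac{G(u)}u,\\
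v_a(u):=\var(R(a)\mid U<u),\qquad v(u):=v_0(u)+v_1(u).
\end{gather*}
Thus $\delta(u)$ is the mean effect at index $F^{-1}(u)$. It is constant on each interval that corresponds to an atom of $F$.

The cutoff of the policy fluctuates on the scale $h:=\sqrt k/n=\alpha/\sqrt k$. For $z$ with $\alpha+hz\in[0,1]$, let
\[
g(z):=\frac{G(\alpha+hz)-G(\alpha)}h,\qquad
\Lambda(\rho):=\sup_z\frac{|g(z)-\rho z|}{1+z^2},\qquad
\Lambda:=\min_{\rho\in\mathbb R}\Lambda(\rho).
\]
We call $\Lambda$ the \emph{nonlinearity} at the cutoff. It depends on $P$ only through $\delta$.

\paragraph{Statistics Notation}
We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $I[\cdot]$ for indicators. The letters $N,N_1,N_2,\dots$ denote independent standard normal variables, and $\omega$ denotes an independent uniform sign. In the \emph{fixed setting}, $P$ and $\alpha_*\in(0,1)$ are fixed, $k=\lceil\alpha_*n\rceil$, and $n\to\infty$.

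\section{Challenges and Previous Work}\label{sec:prev}

We recall the estimators of \cite{BNS} (Section~\ref{sec:pa}), explain what they leave open (Section~\ref{sec:short}), and discuss related work (Section~\ref{sec:rel}).

\subsection{Previous Approaches and RCT Design}\label{sec:pa}

The trial has two independent arms of $n$ agents each. The policy is run in the policy arm, and nobody is treated in the control arm. The \emph{base estimator} $\theta^{\mathrm{base}}$ is the difference between the total rewards of the arms, divided by $k$. The \emph{subgroup estimator} $\theta^{\mathrm{SG}}$ is the difference between the mean rewards of the first $k$ agents of each arm. The \emph{hybrid estimator} is $(1-w)\theta^{\mathrm{SG}}+w\theta^{\mathrm{base}}$, where $w$ may be estimated.

Theorem~4.1 of \cite{BNS} states that, in the fixed setting, $\sqrt n(\theta^{\mathrm{SG}}-\tau)$ is asymptotically normal with a consistently estimable variance. It assumes finite third moments, positive reward variances, and that $\delta$ is left-continuous, locally of bounded variation, and continuous at $\alpha_*$. Appendices F--H of that paper treat all three estimators under second moments and the further condition that $F$ has a positive derivative at the cutoff.

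\subsection{Shortcomings and Challenges}\label{sec:short}

First, these results have no error bound and no uniformity in $P$ or $k$. A sharp bound is not immediate, because the variance involves a regression function at a single point, which cannot be estimated at rate $k^{-1/2}$.

Second, $\theta^{\mathrm{SG}}$ cuts the two arms at different places. It is therefore sensitive to the untreated reward near the cutoff, which plays no role in $\tau$. For example, take a uniform index and $R(0)=R(1)=\omega+I[U>\alpha_*]$, so that $\delta\equiv0$. In each arm, $(k-\mathrm{Bin}(n,\alpha_*))_+$ of the selected agents have $U>\alpha_*$. Hence
\[
\sqrt k\,\theta^{\mathrm{SG}}\overset d\to\sqrt2N_1+\sqrt{1-\alpha_*}\,\big((N_2)_+-(N_3)_+\big),
\]
which is not normal by Cram\'er's decomposition theorem. So Theorem~4.1 of \cite{BNS} needs a condition on each arm separately, such as the continuity imposed in Appendix~G there.\footnote{The variance estimate of that appendix should also replace the one displayed in their Theorem~4.1. If $R(0)=R(1)=c+\omega$, the displayed estimate tends to $2(1+c^2(1-\alpha_*)^2)/\alpha_*$, while the true variance is $2/\alpha_*$. Our comparisons use the true variances.} The base estimator is unaffected by this example, but it carries the noise of all $2n$ agents.

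Third, the results do not tell us which assumptions belong to a particular estimator and which belong to the problem.

\subsection{Work on Ranked Groups and Regular Estimation}\label{sec:rel}

The closest work besides \cite{BNS} is that of Imai and Li \cite{IL}, whose target is $\mu(\alpha_*)$. Their Proposition~1 shows that a jump of $\delta$ can bias their estimator for that target. This is no obstruction for $\tau$, for which $\theta^{\mathrm{SG}}$ is exactly unbiased. There are first-order results for rank-weighted effects \cite{Yad}, Qini curves \cite{Sve}, and priority queues \cite{Lee}. Sums over ranked groups are sums of concomitants of order statistics. Their limit theory is developed in \cite{Bha,DE,GSZ}, including vanishing fractions in \cite{DE}. We know of no Berry--Esseen bound for a studentized estimator of $\tau$.

Our proofs borrow three ideas. Conditioning on an order statistic to recover independence was used for trimmed sums by Stigler \cite{Sti}, who found non-normal limits of the type above, and by Bjerve \cite{Bje}, who obtained error bounds. We handle sample variances with an inequality of Chen and Shao \cite{CS}. Our converse follows Hirano and Porter \cite{HP} in examining characteristic functions in a Gaussian limit experiment; see also Bei and Navjeevan \cite{BN}. Those papers treat kinks and quadratic forms, respectively. Our estimand depends on $n$, and its local limit is smooth even when $\delta$ jumps, so we use a growth bound in the complex plane instead.

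\section{Methodology}

We define the estimator (Section~\ref{sec:est}), give its finite-sample guarantee (Section~\ref{sec:be}), and determine when regular inference is possible (Section~\ref{sec:min}).

\subsection{Pooled Estimator}\label{sec:est}

Let $6\le k\le n$, $b:=\lceil\sqrt k\rceil$, and $j:=k-b-1$. Let $V_0$ and $V_1$ be the values of $U$ for the policy-arm agents of ranks $j+1$ and $k+1$, with $V_1:=1$ if $k=n$. In \emph{both} arms, call an agent a \emph{core} agent if $U<V_0$ and a \emph{margin} agent if $V_0<U<V_1$. Membership depends only on the observed order. The policy arm has $j$ core agents and $b$ margin agents, all of them treated. Let $K$ and $L$ be the corresponding counts in the control arm.

Let $\hat\mu$ be the mean reward of the policy core minus that of the control core, and let $\hat\rho$ be the same difference for the margins. Let $\hat v$ be the sum of the empirical reward variances of the two cores, with divisors $j$ and $K$. Put $\lambda:=(j+K)/(2k)$ and $\kappa:=(1-\alpha)/2$. We define
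\begin{equation}\label{eq:def}
\pool:=\lambda\hat\mu+(1-\lambda)\hat\rho,\qquad
\hat\sigma^2:=\hat v+\kappa(\hat\rho-\hat\mu)^2,\qquad
T:=\frac{\sqrt k\,(\pool-\tau)}{\hat\sigma}.
\end{equation}
If a group is empty we set $\pool=\hat\sigma=0$, and if $\hat\sigma=0$ we set $T=0$.

\paragraph{Intuition}
The two arms together contain $2k$ agents whom the budget would cover. The cores account for $j+K$ of them. The estimator values the remainder, which may be negative, at the effect observed in the margin. Shared cutoffs make the untreated reward cancel in conditional mean. The weight $\lambda$ lets both arms help to locate the population cutoff, which halves that component of the variance. The price is that $\pool$ need not be exactly unbiased.

\paragraph{Relation to the Threshold Estimator}
Applying the policy arm's cutoff to the control arm is the idea behind the threshold estimator in Appendix~A.3 of \cite{BNS}, which is related to the estimator of Mate et al.\ \cite{Mate}. No inference is given for it there. The new ingredients in \eqref{eq:def} are the pooled weight and the margin of $\sqrt k$ agents.

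\subsection{Inference for Pooled Estimator}\label{sec:be}

For a constant $B\ge2$, let $J:=\{u\in[0,1]:|u-\alpha|\le\alpha/B\}$.

\begin{assumption}\label{as:fin}
For $a\in\{0,1\}$:
(i) $\E[R(a)^4\mid U<u]\le B$ for all $u\ge\alpha$;
(ii) $\E[R(a)^2\mid U=u]\le B$ for almost all $u\in J$;
(iii) $v(\alpha)\ge1/B$.
\end{assumption}

For bounded rewards, only the variance condition (iii) is a restriction.

\begin{theorem}\label{thm:main}
There is a constant $C_B$, depending only on $B$, such that for all $6\le k\le n$ and all $P$ and $\Upsilon$ satisfying Assumption~\ref{as:fin},
\[
\sup_{t\in\mathbb R}\big|\PP(T\le t)-\Phi(t)\big|\le C_B\Big(\frac1{\sqrt k}+\Lambda\Big).
\]
If $|\delta(u)-\rho|\le A|u/\alpha-1|^s$ on $J$ for some $\rho$, $A$, and $s\in(0,1]$, then $\Lambda\le Ak^{-s/2}+C_Bk^{-1/2}$.
\end{theorem}

The margin estimate $\hat\rho$ has noise of order $k^{-1/4}$, so a direct perturbation argument cannot give this rate. However, the noise is conditionally centered and independent of the cores. After a normal approximation for the cores, it enters only through its variance, which has order $k^{-1/2}$. Appendix~\ref{app:be} carries this out.

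\paragraph{Confidence Intervals}
The interval $\pool\pm\Phi^{-1}(1-\beta/2)\,\hat\sigma/\sqrt k$ covers $\tau$ with probability $1-\beta+O(k^{-1/2}+\Lambda)$, however small $k/n$ is. The same error bound holds for one-sided intervals.

\paragraph{P-Values}
Rejecting $\tau\le0$ when $1-\Phi(\sqrt k\,\pool/\hat\sigma)\le\beta$ has size at most $\beta+O(k^{-1/2}+\Lambda)$. If the treatment has no effect, then $\Lambda=0$. The error is then $O(k^{-1/2})$ without any smoothness condition, which covers the example of Section~\ref{sec:short}.

\paragraph{Covariates}
Let $f(\mathbf x)$ be a reward prediction learned from separate data. Subtracting it from both rewards changes neither $\tau$ nor $\Lambda$. Theorem~\ref{thm:main} therefore applies whenever the residuals satisfy Assumption~\ref{as:fin}, even if $f$ is discontinuous or misspecified.

\medskip
The rates in Theorem~\ref{thm:main} cannot be improved for this statistic.

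\begin{proposition}\label{prop:sharp}
Let $d_K:=\sup_t|\PP(T\le t)-\Phi(t)|$.
\begin{enumerate}
\item[(a)] There is $c>0$ such that, for all large $k$ and all $n\ge k$, some $P$ satisfying Assumption~\ref{as:fin} with $B=2$ has $\Lambda=0$ and $d_K\ge ck^{-1/2}$.
\item[(b)] Let $s\in(0,1)$ and $n=2k$. There is a fixed $P$ with bounded rewards, $v(1/2)\ge1$, and $\delta(u)=|2u-1|^s$ for $u\ge1/4$, such that $\liminf k^{s/2}d_K>0$.
\end{enumerate}
\end{proposition}

\subsection{Inference under Minimal Assumptions}\label{sec:min}

Now let $P=P_n$, $\Upsilon$, and $k$ vary with $n$. Put
\[
\sigma^2(\rho):=v(\alpha)+\frac{1-\alpha}2\big(\rho-\mu(\alpha)\big)^2 .
\]

\begin{assumption}\label{as:seq}
We have $k\to\infty$, and $R(0)^2,R(1)^2$ are uniformly integrable over the laws $P_n(\cdot\mid U<u)$, for all $n$ and $u\ge\alpha$.
\end{assumption}

For a single known sequence $P_n$, the constant $\tau(P_n)$ is a perfect estimator. A converse must therefore ask for stability under small changes of the population. We use the standard notion of regularity, adapted to our scaling.

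\begin{definition}
A \emph{local perturbation} of $(P_n)$ is a sequence of laws $\tilde P_n$ of $(\mathbf x,R)$ with densities $1+q_n/\sqrt k$ relative to $P_n$, where $\sup_n\|q_n\|_\infty<\infty$ and $\E q_n^2=O(\alpha)$. An estimator $\theta$ is \emph{regular} if the laws of $\sqrt k(\theta-\tau(P_n))$ under $P_n$ are tight and, for every local perturbation, their L\'evy distance from the laws of $\sqrt k(\theta-\tau(\tilde P_n))$ under $\tilde P_n$ tends to zero.
\end{definition}

\begin{theorem}\label{thm:iff}
Suppose Assumption~\ref{as:seq} holds.
\begin{enumerate}
\item[(a)] Let $\Lambda(\rho_n)\to0$ for a bounded sequence $\rho_n$, and let $\sigma_n^2:=\sigma^2(\rho_n)$ be computed under $P_n$. Then, under $P_n$ and under every local perturbation, the L\'evy distance between the law of $\sqrt k(\pool-\tau)$ and $\cN(0,\sigma_n^2)$ tends to zero, and $\hat\sigma^2-\sigma_n^2\overset p\to0$.
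\item[(b)] Let $\limsup\alpha<1$, and let $|\delta|\le B$ on $J$ for a fixed $B$. Then a regular estimator exists if and only if $\Lambda\to0$, and in that case $\pool$ is regular. This remains true for randomized estimators that know $P_n$ and observe both potential rewards of all $2n$ agents.
\end{enumerate}
\end{theorem}

The likelihood ratio of a local perturbation has second moment $(1+\E q_n^2/k)^{2n}=O(1)$, so the perturbed trial is contiguous to the original one. Consider any root-$k$ estimator with a consistent variance estimate whose studentized error is asymptotically standard normal under all local perturbations. By contiguity it is regular. Part (b) thus rules out all such procedures when $\Lambda\not\to0$, for instance when $\delta$ jumps at $\alpha_*$. It does not rule out conservative intervals.

In the fixed setting, we obtain the conclusion of Theorem~4.1 of \cite{BNS} under weaker assumptions.

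\begin{corollary}\label{cor:fixed}
In the fixed setting, suppose that $\E R(a)^2<\infty$ for $a\in\{0,1\}$ and that $G$ is differentiable at $\alpha_*$. Then
\[
\sqrt k(\pool-\tau)\overset d\to\cN(0,\sigma_*^2),\qquad
\hat\sigma^2\overset p\to\sigma_*^2:=v(\alpha_*)+\frac{1-\alpha_*}2\big(G'(\alpha_*)-\mu(\alpha_*)\big)^2 .
\]
The differentiability condition holds whenever $\delta$ is continuous at $\alpha_*$. For every $P$ and $\Upsilon$, it holds at almost every $\alpha_*$.
\end{corollary}

\paragraph{Base, Subgroup, and Hybrid Estimator}
Suppose that both functions $u\mapsto\E[R(a)\mid U=u]$ are continuous at $\alpha_*$, with values $\rho_a$, and let $I_*:=I[U<\alpha_*]$. The asymptotic variance of the hybrid estimator at scale $\sqrt n$, derived in Appendix~H of \cite{BNS}, is
\begin{equation}\label{eq:hyb}
\sigma^2_{\mathrm{hyb}(w)}=\frac1{\alpha_*^2}\sum_{a=0}^1\var\Big(I_*(R(a)-\rho_a)+w(1-I_*)(R(0)-\rho_0)\Big).
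\end{equation}
At scale $\sqrt k$ it is $\alpha_*\sigma^2_{\mathrm{hyb}(w)}$. The weights $w=0$ and $w=1$ give the subgroup and base estimators.

\begin{proposition}\label{prop:dom}
Let $d_a:=\rho_a-\E[R(a)\mid U<\alpha_*]$, $\check d:=\E[R(0)\mid U>\alpha_*]-\rho_0$, and $\check v:=\var(R(0)\mid U>\alpha_*)$. For every $w\in\mathbb R$,
\[
\alpha_*\sigma^2_{\mathrm{hyb}(w)}-\sigma_*^2=\frac{1-\alpha_*}2\big(d_0+d_1+2w\check d\big)^2+\frac{2(1-\alpha_*)}{\alpha_*}\,w^2\check v\ \ge0 .
\]
If $\check v>0$ and $d_0+d_1\ne0$, the inequality is strict for every $w$.
\end{proposition}

For example, take a uniform index, $R(a)=U+a$, and $\alpha_*=0.2$. The best hybrid, subgroup, and base estimators have $2.5$, $3.4$, and $125$ times the asymptotic variance of $\pool$.

\appendix
\section*{Appendix}

\section{Additional Material for Section~\ref{sec:est}}\label{app:est}

In this section, $C$ denotes absolute constants and $k\ge16$.

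\subsection{Conditional Structure}

Let $\cF:=\sigma(V_0,V_1,K,L)$. Given $\cF$ and the labels of the agents in each group, the only constraint on an agent of a group is that its own $U$ lies in that group's interval. So the four groups are conditionally independent i.i.d.\ samples. The cores come from $P(\cdot\mid U<V_0)$ and the margins from $P(\cdot\mid V_0<U<V_1)$. The same argument, conditioning only on $V_1$, gives
\begin{equation}\label{eq:tau}
\tau=\E\mu(V_1).
\end{equation}
Define the $\cF$-measurable variables
\begin{gather*}
Z_i:=\frac{V_i-\alpha}h,\qquad D:=\sqrt k(\lambda-1),\qquad Y:=Z_0-D,\qquad M:=1+|Z_0|+|Z_1|+|D|,\\
m:=\sqrt k(\mu(V_0)-\tau),\qquad \bar\rho:=\frac{G(V_1)-G(V_0)}{V_1-V_0},\qquad \bar d:=\bar\rho-\mu(V_0).
\end{gather*}
When no group is empty, the variables $W:=\sqrt k(\hat\mu-\mu(V_0))$ and $e:=\hat\rho-\bar\rho$ are centered and independent given $\cF$. By \eqref{eq:def},
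\begin{equation}\label{eq:dec}
\sqrt k(\pool-\tau)=\lambda W+m-D(\bar d+e).
\end{equation}
We work on the event
\[
\cE:=\{M\le k^{1/4},\ n(V_1-V_0)\ge b/2,\ L\ge b/4\}\in\cF .
\]
On $\cE$ we have $|V_i-\alpha|\le\alpha k^{-1/4}\le\alpha/2$ and $Z_1-Z_0\ge1/2$. Also $K=k+b+1+2\sqrt kD>0$, so no group is empty.

\subsection{Cutoffs and Counts}

The joint law of $(V_0,V_1,K,L)$ does not depend on $P$.

\begin{lemma}\label{lem:count}
\begin{enumerate}
\item[(a)] $\E M^6\le C$, $\E(\alpha/V_1)^2\le2$, and $|\E Z_1|\le k^{-1/2}$.
\item[(b)] $\PP(\cE^c)\le Ck^{-1/2}$.
\item[(c)] If $\|f'\|_\infty,\|f''\|_\infty\le1$, then
$|\E f(Y)-\E f(\sqrt\kappa N)|+|\E f(Z_1)-\E f(\sqrt{2\kappa}N)|\le Ck^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_{(i)}$ be the order statistics of the policy arm, with $U_{(n+1)}=1$, and let $i\in\{j+1,k+1\}$.

(a) Since $\PP(U_{(i)}>u)=\PP(\mathrm{Bin}(n,u)<i)$, Bernstein's inequality gives $\PP(|nU_{(i)}-i|>x\sqrt k)\le C\exp(-x/C)$. This bounds all moments of $Z_0$ and $Z_1$. Given $V_0$, we have $K\sim\mathrm{Bin}(n,V_0)$, and
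\begin{equation}\label{eq:D}
D=\frac{j-k}{2\sqrt k}+\frac{Z_0}2+\frac{K-nV_0}{2\sqrt k}.
\end{equation}
As $\E[(K-nV_0)^6\mid V_0]\le C(1+nV_0)^3$, we get $\E D^6\le C$. The other two claims follow from the beta moments $\E V_1=\frac{k+1}{n+1}$ and $\E V_1^{-2}=\frac{n(n-1)}{k(k-1)}$.

(b) Markov's inequality handles $M$. Since $V_1-V_0\sim\mathrm{Beta}(b+1,n-b)$, the variable $n(V_1-V_0)$ has mean at least $b$ and variance at most $b+1$. Given $V_0$ and $V_1$, we have $L\sim\mathrm{Bin}(n,V_1-V_0)$. Two applications of Chebyshev's inequality bound the remaining probability by $C/b$.

(c) We use two facts. First, a sum of independent centered variables with $\E|X_r|^3\le C\,\E X_r^2$ is within Wasserstein-1 distance $C$ of the centered normal law with the same variance; this is the mean central limit theorem \cite{Gol}. Second, changing the variance of an independent centered normal summand by $x$ changes the expectation of $f$ by at most $|x|/2$.

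Write $U_{(i)}=\Gamma/(\Gamma+\Gamma')$, where $\Gamma$ and $\Gamma'$ are independent sums of $i$ and $n+1-i$ standard exponentials. Let $p:=i/(n+1)$ and
\[
\Xi:=(1-p)\Gamma-p\Gamma'=(\Gamma+\Gamma')(U_{(i)}-p).
\]
Cauchy--Schwarz gives $\E|\Xi-(n+1)(U_{(i)}-p)|\le1$, so $\E|\Xi-(nU_{(i)}-i)|\le2$. The first fact applies to $\Xi$, which has mean zero and variance $i(1-p)=k(1-\alpha)+O(\sqrt k)$. Dividing by $\sqrt k$ and using the second fact proves the claim for $Z_1$.

Next, $2\sqrt k\,Y=(nV_0-j)-(K-nV_0)$. Given $V_0$, replace $K-nV_0$ by a normal variable of variance $nV_0(1-V_0)$, and then change that variance to $k(1-\alpha)$. The two variances differ by at most $|nV_0-k|$, so the total cost is $Ck^{-1/2}$. The new summand is independent of $V_0$. By the preceding paragraph, we may now replace $nV_0-j$ by a second normal variable of variance $k(1-\alpha)$. This turns $Y$ into a $\cN(0,\kappa)$ variable.
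\end{proof}

\subsection{Linearization}

\begin{lemma}\label{lem:lin}
Fix $\rho\in\mathbb R$. Put $d:=\rho-\mu(\alpha)$ and $\varepsilon:=\Lambda(\rho)+(1+|d|)k^{-1/2}$. Then $\sqrt k|\tau-\mu(\alpha)|\le C\varepsilon$, and on $\cE$,
\[
|m-dZ_0|+|\bar d-d|\le C\varepsilon M^2 .
\]
\end{lemma}

\begin{proof}
Let $r(z):=g(z)-\rho z$. For $u=\alpha+hz>0$, direct calculation gives
\begin{equation}\label{eq:id}
\sqrt k\big(\mu(u)-\mu(\alpha)\big)=\frac\alpha u\big(g(z)-\mu(\alpha)z\big)=dz+\frac\alpha u\Big(r(z)-\frac{dz^2}{\sqrt k}\Big).
\end{equation}
The last bracket is at most $\varepsilon(1+z^2)$ in absolute value. Take $u=V_1$ and use \eqref{eq:tau}, Cauchy--Schwarz, and Lemma~\ref{lem:count}(a). This proves the first claim.

On $\cE$, taking $u=V_0\ge\alpha/2$ bounds both $|m-dZ_0|$ and $|\mu(V_0)-\mu(\alpha)|$ by $C\varepsilon M^2$. Finally, $|\bar\rho-\rho|=|r(Z_1)-r(Z_0)|/(Z_1-Z_0)\le4\Lambda(\rho)M^2$.
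\end{proof}

\section{Additional Material for Section~\ref{sec:be}}\label{app:be}

We use the following consequence of Theorem~2.1 of \cite{CS}.

\begin{theorem}[Chen and Shao]\label{thm:cs}
Let $X_1,X_2,\dots$ be finitely many independent observations. Let $S=\sum_i\xi_i$ have variance one, where $\xi_i$ is a centered function of $X_i$. Let $\Delta$ be a function of all observations, and let $\Delta_i$ be a function of all except $X_i$. Then
\[
\sup_t|\PP(S+\Delta\le t)-\Phi(t)|\le6.1\sum_i\E|\xi_i|^3+\E|S\Delta|+\sum_i\E|\xi_i(\Delta-\Delta_i)|.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

Constants now depend only on $B$. By enlarging $C_B$, we may assume that $k$ exceeds any given such constant.

\paragraph{Step 1: Basic bounds.}
We first show that
\begin{equation}\label{eq:growth}
|g(z)|\le C|z|\quad\text{whenever }\alpha+hz\in[0,1].
\end{equation}
If $\alpha+hz\in J$, this holds because $\delta$ is bounded on $J$. Otherwise $\alpha<Bh|z|$, and it follows from $|G(u)|\le C\max(u,\alpha)$. Consequently $\Lambda\le\Lambda(0)\le C$, and every minimizer of $\Lambda(\cdot)$ satisfies $|\rho|\le|g(-1)|+2\Lambda\le C$.

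The H\"older condition in the theorem also forces $|\rho|\le C$. It gives $|g(z)-\rho z|\le Ak^{-s/2}|z|^{1+s}$ when $\alpha+hz\in J$. Elsewhere, \eqref{eq:growth} gives $|g(z)-\rho z|\le C|z|\le Cz^2/\sqrt k$. This proves the second assertion.

From now on, $\rho$ is a minimizer, $d$ and $\varepsilon$ are as in Lemma~\ref{lem:lin}, $v:=v(\alpha)$, and $\sigma^2:=v+\kappa d^2$. We have $|d|\le C$ and $v\in[1/B,C]$. For $l\in\{1,2\}$, the function $u\mapsto\E[R(a)^l\mid U<u]$ is absolutely continuous on $J$, with derivative
\[
\frac{\E[R(a)^l\mid U=u]-\E[R(a)^l\mid U<u]}u=O(1/\alpha).
\]
On $\cE$ we have $V_0,V_1\in J$ and $j,K=k+O(M\sqrt k)$. Let
\[
\nu^2:=\var(\lambda W\mid\cF)=\lambda^2k\Big(\frac{v_1(V_0)}j+\frac{v_0(V_0)}K\Big).
\]
It follows that, on $\cE$,
\begin{equation}\label{eq:basic}
|v(V_0)-v|+|\nu^2-v|\le\frac{CM}{\sqrt k},\qquad |m|\le CM,\qquad|\bar d|\le C,\qquad\E[e^2\mid\cF]\le\frac Bb+\frac BL\le\frac C{\sqrt k}.
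\end{equation}
In particular, $v(V_0)$ and $\nu^2$ lie in $[1/C,C]$. The core rewards have conditional fourth moments at most $2B$.

\paragraph{Step 2: The cores.}
Condition on $\cF$ and $e$, and suppose that $\cE$ holds and $|e|\le1$. Expectations and norms in this step are conditional. Put
\[
x:=\bar d+e,\qquad m':=m-Dx,\qquad\tilde\sigma^2:=v(V_0)+\kappa x^2 .
\]
Then $|m'|\le CM$ and $\tilde\sigma^2\in[1/C,C]$.

Write $S:=\lambda W/\nu=\sum_i\xi_i$, with one centered term for each of the at most $3k$ core agents. Let $Q=\sum_iQ_i\in\mathbb R^4$ collect the centered averages of the rewards and squared rewards in the two cores. The moment bound gives
\[
\|\xi_i\|_4\le Ck^{-1/2},\qquad\|S\|_4\le C,\qquad\|Q_i\|_2\le Ck^{-1},\qquad\|Q\|_2\le Ck^{-1/2}.
\]

The estimate $\hat\sigma^2$ is a quadratic polynomial in $Q$ with bounded coefficients and constant term $\tilde\sigma^2$. So on a ball $|Q|\le1/C$ we have $\tilde\sigma/\hat\sigma=1+f(Q)$, where $f$ is $C$-Lipschitz and $f(0)=0$. Extend $f$ to $\mathbb R^4$ by composing it with the projection onto this ball. Except on an event of probability $C/k$, the vector $Q$ lies in the ball, and then \eqref{eq:dec} gives
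\[
T\le t\iff S+\Delta\le\frac{t\tilde\sigma-m'}\nu,\qquad\text{where }\Delta:=(S+m'/\nu)f(Q).
\]

By H\"older's inequality, $\E|S\Delta|\le\|S\|_4\|S+m'/\nu\|_4\|f(Q)\|_2\le CMk^{-1/2}$. Let $\Delta_i:=(S-\xi_i+m'/\nu)f(Q-Q_i)$. By independence,
\[
\E|\xi_i(\Delta-\Delta_i)|\le\|\xi_i\|_4^2\|f(Q)\|_2+C\,\E|S-\xi_i+m'/\nu|\;\E\big[|\xi_i||Q_i|\big]\le CMk^{-3/2}.
\]
Fix $t$ and define
\[
H(y,z,p,q):=\Phi\Big(\frac{t\sqrt{p+\kappa y^2}-z+Dy}{\sqrt q}\Big).
\]
Theorem~\ref{thm:cs} now gives, uniformly in $t$,
\begin{equation}\label{eq:core}
\PP(T\le t\mid\cF,e)=H\big(\bar d+e,m,v(V_0),\nu^2\big)+O(Mk^{-1/2}).
\end{equation}

\paragraph{Step 3: The margins.}
Consider $H$ on the box $|y|\le C$, $|z|\le CM$, $p,q\in[1/C,C]$, and let $\zeta$ be the argument of $\Phi$. On this box, $|t|\le C(|\zeta|+M)$. Hence the first partial derivatives of $\zeta$, and also $\partial_y^2\zeta$, are $O(|\zeta|+M)$. The Gaussian decay of $\phi$ and $\phi'$ gives
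\begin{equation}\label{eq:deriv}
|\nabla H|\le CM,\qquad|\partial_y^2H|\le CM^2,
\end{equation}
uniformly in $t$.

Since $\E[e\mid\cF]=0$, both $\PP(|e|>1\mid\cF)$ and $|\E[e\,I[|e|\le1]\mid\cF]|$ are at most $\E[e^2\mid\cF]\le Ck^{-1/2}$. Expand \eqref{eq:core} to first order in $e$, bound the remainder by \eqref{eq:deriv}, and integrate over $e$. On $\cE$, this yields
\begin{equation}\label{eq:margin}
\PP(T\le t\mid\cF)=H\big(\bar d,m,v(V_0),\nu^2\big)+O(M^2k^{-1/2}).
\end{equation}

\paragraph{Step 4: The cutoffs.}
By Lemma~\ref{lem:lin}, \eqref{eq:basic}, and \eqref{eq:deriv}, the right side of \eqref{eq:margin} equals
\[
H(d,dZ_0,v,v)+O(\varepsilon M^3)=\Phi\Big(\frac{t\sigma-dY}{\sqrt v}\Big)+O(\varepsilon M^3).
\]
As a function of $Y$, the main term has first and second derivatives bounded by $C$. Taking expectations and using all three parts of Lemma~\ref{lem:count}, we obtain
\[
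\PP(T\le t)=\E\,\Phi\Big(\frac{t\sigma-d\sqrt\kappa N}{\sqrt v}\Big)+O(\varepsilon)=\Phi(t)+O(\varepsilon).
\]
Since $\varepsilon\le\Lambda+Ck^{-1/2}$, the theorem follows. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

In both examples, the index is uniform and $R(0)=0$.

(a) Let $R(1)=\omega I[U<\alpha/2]$. Then $\tau=\Lambda=0$ and $v(\alpha)=1/2$. The number of policy-arm agents with $U<\alpha/2$ is even with probability $(1+(1-\alpha)^n)/2\ge1/2$. On $\cE$, all these agents lie in the core and $\hat\rho=0$. An even number of at most $k$ independent signs sums to zero with probability at least $ck^{-1/2}$. So $T$ has an atom at zero of mass at least $(1/2-Ck^{-1/2})ck^{-1/2}$, and $d_K$ is at least half of this mass.

(b) Let $R(1)=\omega+\delta(U)$. On $[0,1/4)$, let $\delta$ be the constant that makes $G(1/2)=0$. For $z\ge-\sqrt k/2$ we have $g(z)=k^{-s/2}g_0(z)$, where $g_0(z):=\int_0^z|y|^s\,dy$. Lemma~\ref{lem:lin} with $\rho=d=0$ gives $|D\bar d-m|\le Ck^{-s/2}M^3$ on $\cE$. Taking $t=0$ in \eqref{eq:margin} and expanding $\Phi$, we get
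\[
\PP(T\le0)=\frac12+\phi(0)\,\E\Big[I[\cE]\,\frac{D\bar d-m}\nu\Big]+O(k^{-s}+k^{-1/2}).
\]
By \eqref{eq:D} and the proof of Lemma~\ref{lem:count}, $(Z_0,Z_1,D)\overset d\to(Z-1,\,Z,\,-1+(Z+Z')/2)$, with $Z,Z'$ independent $\cN(0,1/2)$. By \eqref{eq:tau} and \eqref{eq:id},
\[
k^{s/2}m=g_0(Z_0)-\E g_0(Z)+o_p(1),\qquad k^{s/2}\bar d=g_0(Z_1)-g_0(Z_0)+o_p(1).
\]
The bound $\E M^6\le C$ gives uniform integrability. Hence $k^{s/2}(\PP(T\le0)-\frac12)$ tends to $\phi(0)v^{-1/2}$ times
\[
\tfrac12\E\big[Z\big(g_0(Z)-g_0(Z-1)\big)\big]=\tfrac14\E\big[|Z|^s-|Z-1|^s\big]<0 .
\]
The equality is Gaussian integration by parts. The sign holds because $|Z-1|$ is strictly stochastically larger than $|Z|$. \qed

\section{Additional Material for Section~\ref{sec:min}}

Constants in this section may depend on the sequences considered, but not on $n$. A tilde marks quantities computed under a local perturbation.

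\subsection{Effect of a Local Perturbation}

Keep $U$ as defined from $P_n$, and let $\Pi(u):=\tilde P_n(U<u)$. Then $\Pi$ is absolutely continuous with $\Pi'=1+O(k^{-1/2})$. It is affine on each interval belonging to an atom of $F$, and the uniform rank variable under $\tilde P_n$ is $\Pi(U)$. Therefore
\begin{equation}\label{eq:Gt}
\tilde G(\Pi(u))=G(u)+k^{-1/2}\,\E\big[q_n\,(R(1)-R(0))\,I[U<u]\big].
\end{equation}
Define $\zeta(z)$ by $\Pi(\alpha+h\zeta(z))=\alpha+hz$.

\begin{lemma}\label{lem:pert}
Under Assumption~\ref{as:seq}, $\zeta(0)=O(1)$ and, uniformly in $z$,
\[
\zeta(z)=\zeta(0)+z+O(|z|k^{-1/2}),\qquad
\tilde g(z)=g(\zeta(z))-g(\zeta(0))+O\big(k^{-1/4}(1+|z|)\big).
\]
\end{lemma}

\begin{proof}
The claims on $\zeta$ follow from $\Pi(0)=0$ and the bound on $\Pi'$. By \eqref{eq:Gt} and $h\sqrt k=\alpha$, the error in the last formula is at most $C\alpha^{-1}\E[|R(1)-R(0)|\,I[U\in J_z]]$. Here $J_z$ is an interval of length at most $2h|z|$ contained in $[0,2\alpha(1+|z|/\sqrt k)]$. By Cauchy--Schwarz, the error is at most
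\[
\frac C\alpha\,(h|z|)^{1/2}\big(\alpha(1+|z|/\sqrt k)\big)^{1/2}\le Ck^{-1/4}(1+|z|).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iff}(a)}

We first work under $P_n$. Apply Lemma~\ref{lem:lin} with $\rho=\rho_n$, so that $d=O(1)$ and $\varepsilon\to0$. Uniform integrability under $P_n(\cdot\mid U<\min(2\alpha,1))$ gives
\[
\gamma_n:=\alpha^{-1}\E\big[(R(0)^2+R(1)^2)\,I[|U-\alpha|\le\alpha k^{-1/4}]\big]\to0 .
\]
Uniformly on $\cE$, it follows that $v_a(V_0)-v_a(\alpha)\to0$ and
\[
\E[e^2\mid\cF]\le\frac4b\cdot\frac{\alpha\gamma_n}{V_1-V_0}\le\frac{8k\gamma_n}{b^2}\le8\gamma_n\to0 .
\]
By \eqref{eq:dec} and Lemmas~\ref{lem:count} and~\ref{lem:lin},
\[
\sqrt k(\pool-\tau)=W+dY+o_p(1).
\]
The squared core rewards are uniformly integrable on $\cE$. Lindeberg's theorem therefore gives $\E[\exp(itW)\mid\cF]=\exp(-t^2v(\alpha)/2)+o_p(1)$. Since $Y$ is $\cF$-measurable, Lemma~\ref{lem:count}(c) shows that $W+dY$ has characteristic function $\exp(-t^2\sigma_n^2/2)+o(1)$. As $\sigma_n$ is bounded, this proves the normal approximation. The weak law of large numbers gives $\hat v-v(\alpha)\overset p\to0$. Also $\hat\rho-\hat\mu=\bar d+e-W/\sqrt k=d+o_p(1)$. So $\hat\sigma^2-\sigma_n^2\overset p\to0$.

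Now take a local perturbation. It satisfies Assumption~\ref{as:seq}, because its density tends uniformly to one and $\Pi^{-1}(\alpha)=\alpha(1+O(k^{-1/2}))$. The same two facts and $\gamma_n\to0$ give $\tilde\sigma^2(\rho_n)-\sigma_n^2\to0$. Lemma~\ref{lem:pert} gives $\tilde\Lambda(\rho_n)\le C(\Lambda(\rho_n)+k^{-1/4})\to0$. The first part of the proof thus applies to $\tilde P_n$. \qed

\subsection{Proof of Theorem~\ref{thm:iff}(b)}

Write $g_n$ for $g$ and $\mu_n$ for $\mu(\alpha)$ under $P_n$. The proof of \eqref{eq:growth} applies here, so $|g_n(z)|\le C|z|$ and the minimizers of $\Lambda(\cdot)$ are bounded. If $\Lambda\to0$, then $\pool$ is regular by part (a).

Conversely, suppose that $\theta$ is regular and that $\Lambda$ is bounded away from zero along a subsequence. The functions $g_n$ are $B$-Lipschitz on intervals that expand to $\mathbb R$. Pass to a further subsequence along which $\alpha\to\alpha_\infty\in[0,1)$, $\mu_n\to\mu_\infty$, and $g_n\to g_\infty$ locally uniformly. The limit $g_\infty$ is Lipschitz and vanishes at zero. It is not linear, since otherwise the growth bound would give $\Lambda\to0$.

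\paragraph{Step 1: A family of perturbations.}
Since $g_\infty$ is not linear, there is $z_0$ such that $\delta$ is not almost everywhere constant on $(\alpha-hz_0,\alpha+hz_0)$ for large $n$. Let $y_n:=F^{-1}(\alpha)$. The interval $[F(y_n-),F(y_n)]$ contains $\alpha$, and $\delta$ is constant on its interior. So one of its endpoints, call it $u_n$, satisfies $|u_n-\alpha|\le hz_0$. Up to a null set, the event $\{U<u_n\}$ is determined by the index alone. For each $\eta\in\mathbb R$, we may therefore define a local perturbation by
\[
q_n:=\eta\,q_n^0,\qquad q_n^0:=\frac{I[U<u_n]-u_n}{1-u_n}
\]
for large $n$ in the subsequence, and $q_n:=0$ otherwise.

\paragraph{Step 2: The perturbed estimand.}
We have $\Pi(u_n)=u_n+h(\eta+o(1))$, so $\zeta(0)\to-\eta$. By Lemma~\ref{lem:pert}, $\tilde g(z)\to g_\infty(z-\eta)-g_\infty(-\eta)$ locally uniformly, and $|\tilde g(z)|\le C(1+|z|)$. At $u=\Pi^{-1}(\alpha)$, the expectation in \eqref{eq:Gt} equals $\eta G(\alpha)+O(h)$. Hence
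\[
\sqrt k(\tilde\mu(\alpha)-\mu_n)=\frac{\tilde G(\alpha)-G(\alpha)}h\to g_\infty(-\eta)+\eta\mu_\infty .
\]
Let $Z\sim\cN(0,1-\alpha_\infty)$. By \eqref{eq:tau}, \eqref{eq:id}, and Lemma~\ref{lem:count},
\[
\sqrt k\big(\tau(\tilde P_n)-\tilde\mu(\alpha)\big)=\E\Big[\frac\alpha{V_1}\big(\tilde g(Z_1)-\tilde\mu(\alpha)Z_1\big)\Big]\to\E g_\infty(Z-\eta)-g_\infty(-\eta),
\]
because the integrand is bounded in $L^{3/2}$. Adding the two limits gives
\begin{equation}\label{eq:Psi}
\sqrt k\big(\tau(\tilde P_n)-\mu_n\big)\to\Psi(\eta):=\eta\mu_\infty+\E g_\infty(Z-\eta).
\end{equation}
The function $\Psi$ is Lipschitz on $\mathbb R$. It extends to an entire function, since its second term is the Gaussian convolution of a function of linear growth.

\paragraph{Step 3: The limit experiment.}
Let $X_n$ be $k^{-1/2}$ times the sum of $q_n^0$ over all $2n$ agents. Under $P_n$, we have $X_n\overset d\to X\sim\cN(0,\mathcal I)$ with $\mathcal I:=2/(1-\alpha_\infty)$. The summands are uniformly $O(k^{-1/2})$. Expanding the logarithm shows that the log likelihood ratio of the complete data, including all potential rewards, is $\eta X_n-\eta^2\mathcal I/2+o_p(1)$.

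By regularity and \eqref{eq:Psi} at $\eta=0$, the sequence $A_n:=\sqrt k(\theta-\mu_n)$ is tight under $P_n$. Pass to a subsequence along which $(A_n,X_n)\overset d\to(A,X)$. Let $\chi$ be the characteristic function of $A-\Psi(0)$. We compute the limiting characteristic function of $A_n$ under $\tilde P_n$ in two ways: by regularity and \eqref{eq:Psi}, and by Le Cam's third lemma \cite[Theorem~6.6]{vdV}. For all real $t$ and $\eta$, this gives
\begin{equation}\label{eq:cf}
\chi(t)\exp\big(it\Psi(\eta)\big)=\E\exp\big(itA+\eta X-\eta^2\mathcal I/2\big).
\end{equation}

\paragraph{Step 4: Growth in the complex plane.}
Both sides of \eqref{eq:cf} are entire in $\eta$, so they agree on $\mathbb C$. The right side has modulus at most $\exp(\mathcal I(\operatorname{Im}\eta)^2/2)$. Choose $t>0$ with $\chi(t)\ne0$. Using \eqref{eq:cf} at $t$ and at $-t$, we get
\[
t\,|\operatorname{Im}\Psi(\eta)|\le\frac{\mathcal I|\eta|^2}2+\log\frac1{|\chi(t)|}\qquad(\eta\in\mathbb C).
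\]
By the Borel--Carath\'eodory inequality and Cauchy's estimates, $\Psi$ is a polynomial of degree at most two. It is Lipschitz on $\mathbb R$, so it is affine. Thus $g_\infty$ differs from an affine function by a continuous function of linear growth whose Gaussian convolution vanishes identically. By uniqueness of the two-sided Laplace transform, this difference is zero. Since $g_\infty(0)=0$, the function $g_\infty$ is linear, a contradiction. \qed

\subsection{Proofs of Corollary~\ref{cor:fixed} and Proposition~\ref{prop:dom}}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Assumption~\ref{as:seq} holds because $\alpha\ge\alpha_*$. Let $\rho:=G'(\alpha_*)$. There is a bounded nondecreasing function $\epsilon$ with $\epsilon(0+)=0$ such that
\[
|G(u)-G(\alpha_*)-\rho(u-\alpha_*)|\le\epsilon(|u-\alpha_*|)\,|u-\alpha_*| .
\]
Since $|\alpha-\alpha_*|\le1/n\le h$, we get $|g(z)-\rho z|\le\epsilon(h(1+|z|))\,(2+|z|)$. As $h\to0$, this implies $\Lambda(\rho)\to0$. Theorem~\ref{thm:iff}(a) applies, with $\sigma_n^2\to\sigma_*^2$. The last two claims follow from the fundamental theorem of calculus and Lebesgue's differentiation theorem.
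\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dom}]
Conditioning on $I_*$ shows that the $a$th variance in \eqref{eq:hyb} equals
\[
\alpha_*v_a(\alpha_*)+(1-\alpha_*)w^2\check v+\alpha_*(1-\alpha_*)(d_a+w\check d)^2 .
\]
Sum over $a$ and divide by $\alpha_*$. The claim follows from $d_1-d_0=G'(\alpha_*)-\mu(\alpha_*)$ and
\[
(d_0+w\check d)^2+(d_1+w\check d)^2=\tfrac12(d_1-d_0)^2+\tfrac12(d_0+d_1+2w\check d)^2 .\qedhere
\]
\end{proof}

\end{document}
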